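# A short proof of the integration formula for epi-pointed functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper function on a Banach space $X$ whose conjugate has a domain with nonempty interior. A theorem of Correa, García and Hantoute recovers the lower semicontinuous (lsc) convex envelope of $f$ from any function $g$ such that the subdifferential of the weak\*\* lsc envelope of $f$ is contained in that of $g$. We give a short proof, based on weak\*\* compactness and a telescoping sum. It needs neither a formula for the subdifferential of the conjugate nor Rockafellar's integration theorem. The conclusion involves an inf-convolution, which we take in $X^{**}$. We show that it can be taken in $X$ if a closure is added, and that this closure cannot be omitted in $\ell^1$.

**Key words.** integration, epi-pointed functions, common subgradient, conjugate function, lsc convex envelope.

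**Mathematics Subject Classification (2020):** 49J52, 46N10, 52A41.

## 1 Introduction

By Rockafellar's theorem [12], two proper lsc convex functions on a Banach space differ by a constant as soon as the subdifferential of one is contained in that of the other. Without convexity, the Legendre-Fenchel subdifferential may be empty everywhere. One therefore imposes a growth condition and aims at the lsc convex envelope instead of the function. A suitable condition is epi-pointedness [3], under which Benoist and Daniilidis obtained integration results in finite dimensions [1] and in spaces with the Radon-Nikodym property [2].

Correa, García and Hantoute [4, Theorem 9] reached arbitrary Banach spaces by working in the bidual. Their results were extended to locally convex spaces in [8]. Related criteria, based on the $\varepsilon$-subdifferential, are studied in [5, 9].

The proof in [4] describes the whole subdifferential of $f^*$ through normal cones and closed convex hulls, using the formulas of [6]. It then builds an auxiliary inf-convolution, compares subdifferentials, and applies [12]. Our observation is that *one* subgradient of $f^*$ at each *interior* point of its domain is enough. A minimizing sequence supplies it, and the hypothesis makes it a subgradient of $g^*$ too. A telescoping sum then shows that $g^*-f^*$ is constant on this interior.

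### 1.1 Problem formulation and notation

Throughout, $X$ is a real Banach space, viewed as a subspace of $X^{**}$, and $\theta$ is the zero vector. The weak\*\* topology is $\sigma(X^{**},X^*)$. Interiors and closures refer to the norm unless another topology is named. For $f:X\to\overline{\mathbb R}$, $p\in X^*$ and $z\in X^{**}$, we put
$$f^*(p):=\sup_{x\in X}\{\langle x,p\rangle-f(x)\},\qquad f^{**}(z):=\sup_{p\in X^*}\{\langle z,p\rangle-f^*(p)\}.$$
We write $\operatorname{dom}f:=\{f<+\infty\}$, $\overline{\rm co}f$ for the lsc convex envelope, $\mathrm I_A$ and $\sigma_A$ for the indicator and support functions of a set $A$, and $\square$ for the inf-convolution. The function $f$ is *epi-pointed* if $f\not\equiv+\infty$ and $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$; it is then proper. It is *positively homogeneous* if $f(\lambda x)=\lambda f(x)$ whenever $\lambda\geq0$ and $f(x)\in\mathbb R$.

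The *weak\*\* lsc envelope* $\bar f^{w^{**}}$ is the largest weak\*\* lsc function on $X^{**}$ that does not exceed $f$ on $X$. For two functions $f,g$ we abbreviate
$$F:=\bar f^{w^{**}},\qquad G:=\bar g^{w^{**}},\qquad C:=\operatorname{dom}f^*.$$
Subdifferentials are in the Legendre-Fenchel sense, and are empty at points where the function is not finite. Thus $\partial F(z)\subset X^*$ and $\partial f^*(p)\subset X^{**}$.

Besides the uniform boundedness principle and the Banach-Alaoglu theorem, the main proof uses three textbook facts [13].

* **(A)** If $A$ is a convex subset of a normed space, $p\in\operatorname{int}A$ and $q\in\overline A$, then $[p,q)\subset\operatorname{int}A$. In particular, $\overline A=\overline{\operatorname{int}A}$ when $\operatorname{int}A\neq\emptyset$.
* **(B)** If $h:X\to\overline{\mathbb R}$ has a proper conjugate, then $\overline{\rm co}\,h=h^{**}|_X$ and $(\overline{\rm co}\,h)^*=h^*$.
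* **(C)** If $\varphi,\psi$ are proper convex functions on a normed space, and $\psi$ is finite and continuous at a point of $\operatorname{dom}\varphi$, then $(\varphi+\psi)^*=\varphi^*\square\psi^*$, and the infimum is attained.

**Problem formulation.** For an epi-pointed $f$, the hypothesis of [4, Theorem 9] is
$$\partial F(z)\subset\partial G(z)\quad\text{for all }z\in X^{**}.\tag{1}$$
(The requirement $f\not\equiv+\infty$ is tacit in that statement; without it, (1) holds for every $g$.) The conclusion is given in [4] in two forms, in Theorem 9 and in Remark 2(iii), which are presented as equivalent:
$$\overline{\rm co}f=(\overline{\rm co}\,g)\square\sigma_C+c\quad\text{on }X,\tag{2}$$
$$f^{**}=g^{**}\square\sigma_C+c\quad\text{on }X^{**}.\tag{3}$$
They are the same statement when $X$ is reflexive. In general they differ: *formula (2), with the infimum taken over $X$, can fail* (Example 1). The argument of [4] leads to (3). We prove (3) in every Banach space, together with the three supplementary assertions of that theorem. We also prove that (2) holds exactly when its right-hand side is lsc.

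Section 2 contains two lemmas, and Section 3 deduces the theorem from them. Section 4, on which that proof does not depend, deals with (2).

## 2 Common subgradients of the conjugate functions

For $p\in X^*$ and $\alpha\in\mathbb R$, the function $\langle\cdot,p\rangle-\alpha$ is weak\*\* continuous. So it lies below $f$ on $X$ if and only if it lies below $F$ on $X^{**}$. Hence
$$f^*(p)=\sup_{z\in X^{**}}\{\langle z,p\rangle-F(z)\}.\tag{4}$$
It follows that
$$p\in\partial F(z)\iff f^*(p)\in\mathbb R\ \text{ and }\ F(z)\le\langle z,p\rangle-f^*(p).\tag{5}$$
In that case (4) gives $f^*(q)\ge\langle z,q\rangle-F(z)\ge f^*(p)+\langle z,q-p\rangle$ for all $q\in X^*$, that is,
$$p\in\partial F(z)\ \Longrightarrow\ z\in\partial f^*(p).\tag{6}$$
These relations hold for any function, in particular for $g$ and $G$.

**Lemma 1** *If $f$ is epi-pointed and $p\in\operatorname{int}C$, then $p\in\partial F(z)$ for some $z\in X^{**}$.*

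**Proof.** Since $f^*(p)$ is finite, there are $x_n\in X$, $n\geq 1$, with
$$f(x_n)\le\langle x_n,p\rangle-f^*(p)+1/n.$$
Given $q\in X^*$, choose $t>0$ with $p+tq\in C$. Then
$$t\langle x_n,q\rangle\le f^*(p+tq)+f(x_n)-\langle x_n,p\rangle\le f^*(p+tq)-f^*(p)+1.$$
As $q$ is arbitrary, $(x_n)$ is weakly bounded, hence bounded. It therefore has a weak\*\* cluster point $z\in X^{**}$. Passing to the limit along a subnet gives $F(z)\le\langle z,p\rangle-f^*(p)$, and (5) applies. ■

**Lemma 2** *Let $\varphi,\psi:X^*\to\mathbb R\cup\{+\infty\}$ be lsc and convex, and let $U\subset X^*$ be nonempty, open and convex. If $\partial\varphi(p)\cap\partial\psi(p)\ne\emptyset$ for all $p\in U$, then $\psi=\varphi+c$ on $\overline U$ for some $c\in\mathbb R$.*

**Proof.** For each $p\in U$ pick a common subgradient $z(p)$, and put $d:=\psi-\varphi$ on $U$. For $p,q\in U$, both $\varphi(q)-\varphi(p)$ and $\psi(q)-\psi(p)$ lie between $\langle z(p),q-p\rangle$ and $\langle z(q),q-p\rangle$. Hence
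$$|d(q)-d(p)|\le\langle z(q)-z(p),q-p\rangle.$$
Apply this to consecutive points $p_i:=p+\frac in(q-p)$, $0\le i\le n$, and add:
$$|d(q)-d(p)|\le\frac1n\sum_{i=0}^{n-1}\langle z(p_{i+1})-z(p_i),q-p\rangle=\frac1n\langle z(q)-z(p),q-p\rangle.$$
Letting $n\to\infty$ shows that $d$ is a constant $c$.

Now let $q\in\overline U$ and $p\in U$. By (A), $q_t:=(1-t)q+tp\in U$ for $0<t\le1$. Lower semicontinuity and convexity give $\varphi(q_t)\to\varphi(q)$ and $\psi(q_t)\to\psi(q)$ in $\mathbb R\cup\{+\infty\}$ as $t\downarrow0$. So $\psi(q)=\varphi(q)+c$. ■

## 3 The integration formula

**Theorem 3** *Let $X$ be a Banach space and $f,g:X\to\overline{\mathbb R}$. Assume that $f$ is epi-pointed and that (1) holds. Then there is $c\in\mathbb R$ such that*
$$f^{**}=g^{**}\square\sigma_{\operatorname{dom}f^*}+c\quad\text{on }X^{**}.$$
*In particular, for every $x\in X$,*
$$\overline{\rm co}f(x)=\min_{z\in X^{**}}\{g^{**}(z)+\sigma_{\operatorname{dom}f^*}(x-z)\}+c.$$
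*Furthermore, $\overline{\rm co}f=\overline{\rm co}\,g+c$ in each of the following cases:*

(i) $g\le f$;

(ii) $\operatorname{int}(\operatorname{dom}g^*)\subset\overline{\operatorname{dom}f^*}$;

(iii) *$f$ is positively homogeneous.*

**Proof.** Let $p\in\operatorname{int}C$. By Lemma 1 and (1), there is $z$ with $p\in\partial F(z)\subset\partial G(z)$. By (6), $z\in\partial f^*(p)\cap\partial g^*(p)$. In particular, $g^*$ is proper and finite on $\operatorname{int}C$. Lemma 2 and (A) give $g^*=f^*+c$ on $\overline C$. Since $f^*=+\infty$ outside $\overline C$,
$$f^*=g^*+\mathrm I_{\overline C}-c\quad\text{on }X^*.\tag{7}$$
The function $\mathrm I_{\overline C}$ is continuous on $\operatorname{int}C\subset\operatorname{dom}g^*$. Taking conjugates in (7) by (C), and then using (B), proves both formulas.

For the last assertion it suffices to show that $\operatorname{dom}g^*\subset\overline C$. Indeed, (7) then reads $f^*=g^*-c$, and (B) applies.

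(i) Here $f^*\le g^*$, so $\operatorname{dom}g^*\subset C$.

(ii) The set $\operatorname{dom}g^*$ has nonempty interior, so (A) gives $\operatorname{dom}g^*\subset\overline{\operatorname{int}(\operatorname{dom}g^*)}\subset\overline C$.

(iii) Subtracting an element of $\operatorname{int}C$ from both $f$ and $g$, we may assume that $\theta\in\operatorname{int}C$. By homogeneity, $f^*=\mathrm I_C$ and $C=\{p\mid\langle\cdot,p\rangle\le f\}$. Hence $f\ge r\|\cdot\|$ for some $r>0$, and $S:=\{f\le1\}$ is nonempty and bounded.

Fix $q\notin C$ and put $m:=\sigma_S(q)$. By homogeneity, $\langle\cdot,q\rangle\le mf$ on $\operatorname{dom}f$. Therefore $m>1$ and $b:=q/m\in C$. The weak\*\* closure of $S$ is compact, so it contains a point $z$ with $\langle z,q\rangle=m$. For every $\lambda>0$ we have $f\le\lambda$ on $\lambda S$, whence
$$F(\lambda z)\le\lambda=\langle\lambda z,b\rangle-f^*(b).$$
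By (5), (1) and (6), $\lambda z\in\partial g^*(b)$. Thus $g^*(b)$ is finite and $g^*(q)\ge g^*(b)+\lambda(m-1)$. Letting $\lambda\to\infty$ gives $g^*(q)=+\infty$. ■

**Remark 1** (i) The passage to conjugates, the limit along segments and the final conjugation are taken from [4]. That paper also notes, in Remark 2(ii), that interior points suffice, though it does not expect this to change the proof much. The saving here comes from also replacing the inclusion of the subdifferentials of the conjugates by a nonempty intersection. This removes the need for Propositions 3 and 5 of [4], for the subdifferential calculus of sums and inf-convolutions, and for [12].

(ii) Neither lemma is new as a statement. Lemma 1 is the direct method of the calculus of variations. It also follows from [4, Corollary 7], which is derived there from the full description of $\partial f^*$. Lemma 2 is a form of the classical fact that a convex function of one variable is the integral of any selection of its subdifferential; see [11, §24], and [7, Proposition 9] for a similar reduction to segments. We recall a criterion with intersecting subdifferentials from [8] as well. We have not consulted the full texts of [5, 8, 9], so our step-by-step comparison is with [4] only.

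## 4 Application to the lsc convex envelope on the initial space

We now take the inf-convolution in $X$. This requires two further classical facts.

* **(D)** A proper lsc convex function on a Banach space is continuous on the interior of its domain [13].
* **(E)** (Phelps [10]) Let $K\subset X^*$ be convex and weak\* closed. The points of $K$ at which some $x\in X\setminus\{\theta\}$ attains its supremum over $K$ are norm dense in the norm boundary of $K$.

**Proposition 4** *Under the assumptions of Theorem 3, and with the same constant $c$, define*
$$h(x):=\inf_{y\in X}\{\overline{\rm co}\,g(y)+\sigma_C(x-y)\},\qquad x\in X.$$
*Then $\overline{\rm co}f=\operatorname{cl}h+c$, where $\operatorname{cl}h$ is the lsc envelope of $h$. Consequently, (2) holds if and only if $h$ is lsc. This is so when $X$ is reflexive, and in each of the cases* (i)–(iii).

**Proof.** Let $D$ be the weak\* closure of $C$. The function $h$ is convex and $h^*=g^*+\mathrm I_D$. We claim that
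$$D\cap\operatorname{dom}g^*\subset\overline C.\tag{8}$$
Granting this, (7) gives $h^*=f^*+c$, and (B) gives $\operatorname{cl}h=\overline{\rm co}\,h=\overline{\rm co}f-c$.

Suppose that some $q\in D\cap\operatorname{dom}g^*$ lies outside $\overline C$, and take $p\in\operatorname{int}C$. The segment $[p,q)$ contains a boundary point $b$ of $\overline C$. By (A), $b$ is interior to both $D$ and $\operatorname{dom}g^*$. By (D), there are $M\in\mathbb R$ and a closed ball $B\subset D$, centred at $b$, on which $g^*\le M$. By (7),
$$K:=B\cap\overline C=B\cap\{f^*\le M-c\}.$$
So $K$ is convex and weak\* closed, and $b$ lies in its boundary. By (E), some $x\in X\setminus\{\theta\}$ attains its supremum over $K$ at a point $b'\in K\cap\operatorname{int}B$. This point maximizes $x$ locally on the convex set $\overline C$, hence globally, and hence on $D$. This is impossible because $b'\in\operatorname{int}D$, and (8) follows.

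If $X$ is reflexive, then $h=\overline{\rm co}f-c$ by Theorem 3. In cases (i)–(iii), the same equality follows from $\overline{\rm co}f-c\le h\le\overline{\rm co}\,g=\overline{\rm co}f-c$. ■

The closure in Proposition 4 cannot be dropped.

**Example 1** Let $X=\ell^1$, with unit vectors $e_n$ and nonnegative cone $P$. Let $N$ be the nonpositive cone of $X^*=\ell^\infty$, and put
$$A:=\Big\{\sum_{n\ge2}\lambda_n\Big(\frac{e_1}n-e_n\Big)\ \Big|\ \lambda_n\ge0,\ \sum_{n\ge2}\lambda_n=1\Big\},\qquad E:=\overline{A+P}.$$
The set $A$ is closed, convex and bounded. Every point of $A+P$ has a positive first coordinate, while $e_1/n\in A+P$ for all $n\ge2$. Hence $\theta\in E\setminus(A+P)$.

Take $g:=\mathrm I_A$ and $f:=\min\{\mathrm I_A,\,1+\mathrm I_E\}$. Since $\sigma_E=\sigma_A+\mathrm I_N$,
$$f^*=\max\{\sigma_A,\sigma_E-1\}=\sigma_A+\mathrm I_N.$$
So $C=N$, which has nonempty interior, and $f$ is epi-pointed.

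To verify (1), let $A'$ and $E'$ be the weak\*\* closures of $A$ and $E$. Then $G=\mathrm I_{A'}$ and $F=\min\{\mathrm I_{A'},1+\mathrm I_{E'}\}$. If $p\in\partial F(z)$, then $p\in N$ and $z\in E'$, so (5) gives
$$F(z)\le\langle z,p\rangle-\sigma_A(p)\le\sigma_E(p)-\sigma_A(p)=0.$$
Thus $z\in A'$ and $G(z)=F(z)\le\langle z,p\rangle-g^*(p)$. By (5), $p\in\partial G(z)$.

On $X$ we have $\sigma_C=\mathrm I_P$, so $h=\mathrm I_{A+P}$ and $h(\theta)=+\infty$. But $\overline{\rm co}f(\theta)\le f(\theta)=1$. Hence (2) fails for every $c\in\mathbb R$.
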